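# Slow paths, long windows and almost sure convergence of projected stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let \(X_{n+1}=\Pi(X_n-A_nY_n)\) be a stochastic approximation process in a convex set, with mean step \(a_nM_n(X_n)\). Bennar and Monnez proved its convergence for equicontinuous \(M_n\) when a Lyapunov function is dissipated on successive time windows of bounded length. We keep their Lyapunov conditions and their local bound on \(M_n\), and assume summability conditions on the steps and the noise. Equicontinuity and windows can then be replaced by one condition: a regularized dissipation has an infinite sum along every slow path that approaches a positive level. For a quadratic Lyapunov function and a regular homogeneous lower bound on the dissipation, this condition is also necessary for all processes obeying that bound to converge. We obtain a series test for windows of arbitrary length, optimal over the class of processes considered. For nonincreasing Robbins–Monro steps, noise of bounded variance and dissipation with a concave modulus of continuity \(\omega\), the regularization can always be omitted if and only if \(\sum a_n\omega(a_n)<\infty\). Two applications to regression follow.

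**AMS Subj. Classification:** 62L20

**Key Words:** stochastic approximation, convex constraints, excitation, regression

## 1. Introduction

Let \(K\) be a non-empty closed convex subset of \(\mathbb R^k\), \(\Pi\) the projection on \(K\), and \((T_n)\) a filtration. We study
\[
X_{n+1}=\Pi(X_n-A_nY_n),\qquad E[A_nY_n\mid T_n]=a_nM_n(X_n).
\]
Here \(X_1\in K\) is \(T_1\)-measurable, the matrix \(A_n\) is \(T_n\)-measurable, the observation \(Y_n\) is \(T_{n+1}\)-measurable, \(a_n>0\), and \(M_n:K\to\mathbb R^k\) is measurable. The noise is \(\xi_n=A_nY_n-a_nM_n(X_n)\). The question is whether the distance \(d(X_n,B_n)\) to a set \(B_n\) of zeros of \(M_n\) tends to 0.

Bennar and Monnez [2, Theorem 5] treat the case where a single step may bring no progress, but every window of at most \(r\) steps in a given partition of time does. Their proof regards \(X_n\) as constant on a window. This requires equicontinuous fields, and it breaks down when the process can travel far within a window. We determine how far these restrictions can be relaxed.

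The closest sharp result known to us concerns the deterministic linear flow \(\dot x=-S(t)x\), with \(S(t)\) positive semidefinite. A series test for it is due to Praly [8] (see also Barabanov and Ortega [1]), and Chitour, Mason and Prandi [4, Theorem 1.5] proved that test optimal. In the stochastic setting, the ODE method [5] rests on a limiting mean dynamics, which may carry no information when the excitation fades. Nguyen et al. [7] relax moment and step conditions, and Yao and Zhang [12] treat linear regression under a condition on the cumulative information matrix. Liu et al. [6] study a nonlinear gradient scheme and ask what excitation makes it consistent.

Section 2 shows that the process stays close, in a summable sense, to a path of bounded speed. Section 3 derives three convergence theorems, the last of which contains [2, Theorem 5]. Section 4 proves that their conditions are optimal. Optimality always refers to a class of processes, as in [4], and not to each individual process. Sections 5 and 6 are applications.

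We write \(\hat x=x/\|x\|\), with \(\hat0=0\), and use the convention \(0^0=1\). *Robbins–Monro steps* satisfy \(\sum a_n=\infty\) and \(\sum a_n^2<\infty\). Given integers \(1=n_1<n_2<\cdots\), the windows are \(I_l=\{n_l,\dots,n_{l+1}-1\}\), and
\[
N_l=n_{l+1}-n_l,\qquad s_l=\sum_{j\in I_l}a_j,\qquad m_l=\min_{j\in I_l}a_j .
\]

## 2. Lemmas

We use the following result of Robbins and Siegmund [9].

**Lemma 1.** *Let \(z_n,\beta_n,\eta_n,\zeta_n\) be non-negative and \(T_n\)-measurable, with \(E[z_{n+1}\mid T_n]\le(1+\beta_n)z_n+\eta_n-\zeta_n\) and \(\sum(\beta_n+\eta_n)<\infty\) a.s. Then, a.s., \(z_n\) has a finite limit and \(\sum\zeta_n<\infty\).*

Let \(F_n:\mathbb R^k\to\mathbb R^+\) be of class \(C^2\), with gradient \(G_n\). For \(0<\epsilon<1\) put
\[
K_n(\epsilon)=\{x\in K:\epsilon<F_n(x)<1/\epsilon\},\qquad \varphi_n(x)=\langle G_n(x),M_n(x)\rangle^+,
\]
\[
V_n=E\big[F_n(X_n-A_nY_n)-F_n(X_n)+\langle G_n(X_n),A_nY_n\rangle\mid T_n\big].
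\]
We call \(\varphi_n\) the *dissipation*. Suppose:

(H1a) \(F_{n+1}(\Pi x)\le(1+\delta_n)F_n(x)+\gamma_n\) for all \(n,x\), where \(\delta_n,\gamma_n\ge0\) are summable.

(H1b) \(V_n\le D_nF_n(X_n)+E_n\), where \(D_n,E_n\ge0\) are \(T_n\)-measurable and a.s. summable.

(H1c) \(\sum a_n\langle G_n(X_n),M_n(X_n)\rangle^-<\infty\) a.s.

(H1d) For every \(\epsilon>0\), \(\inf_n\inf\{F_n(x):x\in K,\ d(x,B_n)>\epsilon\}>0\).

(H1e) For every \(\epsilon\), \(\sup_n\sup_{K_n(\epsilon)}\|G_n\|<\infty\).

These assumptions, together called H1, correspond to H4a–d, H5 and H6 of [2]. We say that the process *converges* if \(F_n(X_n)\to0\). By H1d, this implies \(d(X_n,B_n)\to0\). The next lemma is the first step of the proofs in [2].

**Lemma 2.** *Under H1, a.s., \(F_n(X_n)\) has a finite limit \(T\) and \(\sum a_n\varphi_n(X_n)<\infty\).*

**Proof.** By H1a, b, \(E[F_{n+1}(X_{n+1})\mid T_n]\) is at most
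\[
(1+\delta_n)\big\{(1+D_n)F_n(X_n)+E_n+a_n\langle G_n(X_n),M_n(X_n)\rangle^--a_n\varphi_n(X_n)\big\}+\gamma_n .
\]
By H1c, Lemma 1 applies. ∎

Fix \(p\in[1,2]\), and put \(q=p/(p-1)\) when \(p>1\). Fix also a *modulus* \(\omega\), that is, a continuous, concave, nondecreasing function from \(\mathbb R^+\) to \(\mathbb R^+\) that vanishes exactly at 0. The basic case is \(p=1\), \(\omega(t)=t\). Suppose:

(H2) For every \(\epsilon\) there is \(C\) such that \(\|M_n(x)\|\le C\min(1,\varphi_n(x))^{1-1/p}\) for all \(n\) and \(x\in K_n(\epsilon)\).

(H3) \(\sum a_n=\infty\), \(\sum a_n\omega(a_n)<\infty\), and \(\sum E[\|\xi_n\|\,\omega(\|\xi_n\|)\mid T_n]<\infty\) a.s.

For \(p=1\), H2 is the boundedness assumption H8a of [2]. The value \(p=2\) occurs in least squares. By concavity, H3 implies \(\sum a_n^2<\infty\). If \(F_n(x)=\|x-\theta\|^2\) and \(\omega(t)=t\), then H3 follows from H1 for any Robbins–Monro steps, because \(E[\|\xi_n\|^2\mid T_n]\le V_n\).

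**Definition.** A sequence \((u_n)\) in \(K\) is a *slow path* if its speeds \(w_n=\|u_{n+1}-u_n\|/a_n\) are bounded and, when \(p>1\), also satisfy \(\sum a_nw_n^q<\infty\).

With unbounded noise, \((X_n)\) is in general not slow. We make a second process pursue it, using a bounded feedback of the kind familiar in sliding mode control.

**Lemma 3.** *Under H3 there is a process \((U_n)\) in \(K\) such that, a.s., with \(\rho_n=\omega(\|X_n-U_n\|)\),*
\[
X_n-U_n\to0,\qquad \sum a_n\rho_n^p<\infty,
\]
\[
\|U_{n+1}-U_n\|\le a_n\big(\|M_n(X_n)\|+\min(1,\rho_n)^{p-1}\big).\tag{1}
\]

**Proof.** The function \(\Phi(x)=\int_0^{\|x\|}\omega(t)\,dt\) has gradient \(\Gamma(x)=\omega(\|x\|)\hat x\). For \(x,y\ne0\) and \(h=\|x-y\|\),
\[
\|\hat x-\hat y\|\le2\min(1,h/\|y\|).\tag{2}
\]
Monotonicity and concavity give \(|\omega(\|x\|)-\omega(\|y\|)|\le\omega(h)\) and \(\omega(\|y\|)\min(1,h/\|y\|)\le\omega(h)\). Hence \(\|\Gamma(x)-\Gamma(y)\|\le3\omega(h)\), which also holds if \(x\) or \(y\) is 0. Integration along a segment yields an inequality of von Bahr–Esseen type [11]:
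\[
\Phi(x-z)\le\Phi(x)-\langle\Gamma(x),z\rangle+3\|z\|\,\omega(\|z\|).\tag{3}
\]

Set \(U_1=X_1\), \(e_n=X_n-U_n\), \(r_n=\min(1,\rho_n)^{p-1}\), and
\[
U_{n+1}=\Pi\big(U_n-a_nM_n(X_n)+a_nr_n\hat e_n\big).
\]
This process is adapted. Since \(\Pi\) is nonexpansive, (1) holds, and \(\|e_{n+1}\|\le\|e_n-z_n\|\) with \(z_n=a_nr_n\hat e_n+\xi_n\). We have \(\|z_n\|\le2\max(a_n,\|\xi_n\|)\), \(\omega(2t)\le2\omega(t)\) and \(E[\xi_n\mid T_n]=0\). So (3) gives
\[
E[\Phi(e_{n+1})\mid T_n]\le\Phi(e_n)-a_nr_n\rho_n+12a_n\omega(a_n)+12E[\|\xi_n\|\omega(\|\xi_n\|)\mid T_n].
\]
By Lemma 1, \(\Phi(e_n)\) converges and \(\sum a_nr_n\rho_n<\infty\) a.s. As \(\sum a_n=\infty\), we get \(\liminf\|e_n\|=0\), and therefore \(e_n\to0\). Finally, \(r_n\rho_n=\rho_n^p\) for large \(n\). ∎

**Lemma 4.** *Under H1, H2 and H3, a.s. on \(\{T>0\}\), \((U_n)\) is a slow path and \(F_n(U_n)\to T\).*

**Proof.** Choose \(\epsilon\) with \(2\epsilon<T<1/(2\epsilon)\), so that \(X_n\in K_n(2\epsilon)\) for large \(n\). By (1) and H2, the speeds \(w_n\) of \((U_n)\) are bounded. If \(p>1\), then for large \(n\)
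\[
w_n^q\le2^q\big(C^q\varphi_n(X_n)+\rho_n^p\big),
\]
so \(\sum a_nw_n^q<\infty\) by Lemmas 2 and 3.

Let \(C'\) bound \(\|G_n\|\) on \(K_n(\epsilon)\). For large \(n\) we have \(C'\|X_n-U_n\|<\epsilon\), so the segment from \(X_n\) to \(U_n\), which lies in \(K\), cannot leave \(K_n(\epsilon)\). Thus \(|F_n(U_n)-F_n(X_n)|\le C'\|X_n-U_n\|\to0\). ∎

## 3. Theorems of almost sure convergence

Let \(\psi_n\) be non-negative functions on \(K\). Suppose:

(H4) For every \(\epsilon\) there is \(L\) such that, for all \(n\), \(x\in K\) and \(y\in K_n(\epsilon)\),
\[
\psi_n(x)\le L\big(\varphi_n(y)+\omega(\|x-y\|)^p\big).
\]

(H5) \(\sum a_n\psi_n(u_n)=\infty\) for every slow path such that \(F_n(u_n)\) has a limit in \((0,\infty)\).

H4 imposes no continuity on \(M_n\), since it always holds for the inf-convolution
\[
\psi_n(x)=\inf_{y\in K}\{\varphi_n(y)+\omega(\|x-y\|)^p\}.
\]
If the functions \(\varphi_n^{1/p}\) have a common modulus of continuity proportional to \(\omega\), one may take \(\psi_n=\varphi_n\).

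**Theorem 5.** *Under H1–H5, \(F_n(X_n)\to0\) and \(d(X_n,B_n)\to0\) a.s.*

**Proof.** Fix a sample path on which Lemmas 2–4 hold, and suppose \(T>0\). For some \(\epsilon\), both \(X_n\) and \(U_n\) lie in \(K_n(\epsilon)\) for large \(n\). By H4, \(\psi_n(U_n)\le L(\varphi_n(X_n)+\rho_n^p)\) for these \(n\). Hence \(\sum a_n\psi_n(U_n)<\infty\). By Lemma 4, this contradicts H5. ∎

We next give a condition that involves only fixed points \(x\). Let \(\lambda_l\ge0\). Suppose:

(H6a) For every \(\epsilon\) there is \(b>0\) such that \(\sum_{j\in I_l}a_j\psi_j(x)\ge b\lambda_l\) for all large \(l\) and all \(x\in K_{n_l}(\epsilon)\).

(H6b) If \(p=1\): \(\sum_l(\lambda_l-Cs_l^2)^+=\infty\) for every \(C>0\). If \(p>1\): \(\sum_l\min\{\lambda_l,(\lambda_l/s_l^2)^{q-1}\}=\infty\).

**Theorem 6.** *Let \(\omega(t)=t\). Under H1–H4 and H6a, b, the process converges a.s.*

**Proof.** Suppose \(T>0\) and take \(\epsilon\) as before. With \(w_j\) the speeds of \((U_n)\), put \(d_l=\sum_{I_l}a_jw_j\), \(\bar w=1+\sup_j w_j\) and, if \(p>1\), \(W_l=\sum_{I_l}a_jw_j^q\). By Lemma 4 and Hölder's inequality,
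\[
d_l\le\bar ws_l,\qquad\text{and for }p>1:\quad d_l\le s_l^{1/p}W_l^{1/q},\quad\sum W_l<\infty.\tag{4}
\]
For \(j\in I_l\) we have \(\|X_j-U_{n_l}\|\le\rho_j+d_l\). Apply H4 with \(x=U_{n_l}\) and \(y=X_j\), and then H6a. For large \(l\),
\[
b\lambda_l\le P_l+2Ls_ld_l^p,\qquad P_l=L\sum_{j\in I_l}a_j\big(\varphi_j(X_j)+2\rho_j^p\big),
\]
and \(\sum P_l<\infty\).

If \(p=1\), this gives \((\lambda_l-2L\bar ws_l^2/b)^+\le P_l/b\).

If \(p>1\), it gives \(b\lambda_l\le P_l+2Ls_l^2W_l^{p-1}\). Since \((p-1)(q-1)=1\), either \(\lambda_l\le2P_l/b\) or \((\lambda_l/s_l^2)^{q-1}\le(4L/b)^{q-1}W_l\).

In both cases H6b is contradicted. ∎

For example, let \(p=1\), \(a_n=n^{-\gamma}\) with \(1/2<\gamma\le1\), \(N_l\asymp n_l^\beta\) with \(0\le\beta<1\), and \(\lambda_l=s_ln_l^{-\kappa}\) with \(\kappa\ge0\). Then H6b holds exactly when \(\gamma+\kappa\le1\) and \(\beta+\kappa<\gamma\). Thus the windows may grow while the excitation fades. For \(p=2\), H6b reads \(\sum\lambda_l/(1+s_l^2)=\infty\), the test of [1, 4, 8] for deterministic linear flows.

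The third theorem allows an arbitrary degree of equicontinuity. Let \(\chi_n\) be non-negative functions on \(K\). Suppose:

(H7a) For every \(\epsilon\) and \(\eta>0\) there is \(\delta>0\) such that \(\chi_n(x)\le\varphi_n(y)+\eta\) for all \(n\), \(x\in K\), \(y\in K_n(\epsilon)\) with \(\|x-y\|\le\delta\).

(H7b) For every \(\epsilon\) there is \(b>0\) such that \(N_l^{-1}\sum_{j\in I_l}\chi_j(x)\ge b\) for all large \(l\) and all \(x\in K_{n_l}(\epsilon)\).

(H8) \((a_n)\) is nonincreasing, \(\sup_lN_{l+1}/N_l<\infty\), and \(\sum_lN_l^{-1/(2p-1)}=\infty\).

Put \(\Delta_l=\max_{j\in I_l}\|X_j-X_{n_l}\|\).

**Theorem 7.** *Assume H1 and H7a, b.*

*(i) The process converges a.s. on the set where \(\sum_{l:\Delta_l\le\delta}N_lm_l=\infty\) for every \(\delta>0\).*

*(ii) If H2, H3 and H8 also hold, it converges a.s.*

**Proof.** Suppose \(T>0\), and take \(\epsilon\) with \(X_n\in K_n(\epsilon)\) for large \(n\). Let \(\delta\) correspond to \(\eta=b/2\). Call \(l\) *quiet* if \(\Delta_l\le\delta\). For large quiet \(l\),
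\[
\sum_{j\in I_l}a_j\varphi_j(X_j)\ge m_l\sum_{j\in I_l}\big(\chi_j(X_{n_l})-b/2\big)\ge bN_lm_l/2 .
\]
By Lemma 2, \(\sum_{l\text{ quiet}}N_lm_l<\infty\). This proves (i).

For (ii), put \(\sigma_l=N_la_{n_l}\ge s_l\) and \(c=\sup N_{l+1}/N_l\). Then \(\sigma_{l+1}\le cN_lm_l\) and \(\sigma_{l+1}^2/N_{l+1}\le cN_lm_l^2\). Consequently
\[
\sum_l\sigma_l=\infty,\qquad\sum_{l\text{ quiet}}\sigma_{l+1}<\infty,\qquad\sum_l\sigma_l^2/N_l<\infty.\tag{5}
\]
Since \(X_n-U_n\to0\), every large \(l\) that is not quiet has \(d_l\ge\delta/2\). By (4), it then has \(\sigma_l\ge\kappa:=\delta/(2\bar w)\).

If a sufficiently large \(l\) were quiet, (5) would give \(\sigma_{l+1}<\kappa\), so \(l+1\) would be quiet. By induction all later windows would be quiet, which contradicts (5). Therefore \(d_l\ge\delta/2\) and \(\sigma_l\ge\kappa\) for all large \(l\).

If \(p=1\), (5) now gives \(\sum1/N_l<\infty\). If \(p>1\), (4) gives \(\sigma_l^{1-q}\le(2/\delta)^qW_l\) for large \(l\). With \(\vartheta=(q-1)/(q+1)=1/(2p-1)\),
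\[
N_l^{-\vartheta}=(\sigma_l^2/N_l)^{\vartheta}(\sigma_l^{1-q})^{1-\vartheta}\le\sigma_l^2/N_l+\sigma_l^{1-q},
\]
which is summable. In both cases H8 is contradicted. ∎

Part (i) follows the argument of [2] and contains [2, Theorem 5]. Indeed, the assumptions made there give H7a, b with \(\chi_n=\varphi_n\), and \(\sum m_l=\infty\). Moreover \(\Delta_l\to0\) when \(N_l\le r\) and \(A_nY_n\to0\).

Part (ii) allows \(N_l\asymp n_l^{1/2}\) for \(p=1\), and \(N_l\asymp n_l^{3/4}\) for \(p=2\). The condition \(\sum1/N_l=\infty\) also appears in the quasi-cyclic relaxation of Tseng and Bertsekas [10]. A critical exponent \(1/2\) was found for linear consensus algorithms in [3].

**Remark.** Probability enters only through Lemmas 2 and 3, whose proofs are unchanged when \(a_n\) and the function \(M_n\) are \(T_n\)-measurable. The hypotheses are then required on almost every sample path. The windows and constants may depend on the entire path, so the \(n_l\) need not be stopping times.

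## 4. Necessity of the conditions

In this section the steps are deterministic. In Theorems 8 and 9 we take \(K=\mathbb R^k\) with \(k\ge2\), \(F_n(x)=\|x\|^2\) and \(B_n=\{0\}\). The unit sphere is denoted by \(S\).

**Theorem 8.** *Let \(\sum a_n=\infty\) and \(\sum a_n\omega(a_n)<\infty\). Let \(g_n:S\to[0,1]\) satisfy \(|g_n(v)^{1/p}-g_n(v')^{1/p}|\le L\omega(\|v-v'\|)\) for all \(n,v,v'\). The following are equivalent.*

*(a) Every process that satisfies H1–H3 and \(\varphi_n(x)\ge\|x\|^2g_n(\hat x)\) for \(x\ne0\) converges a.s.*

*(b) \(\sum a_ng_n(v_n)=\infty\) for every slow path \((v_n)\) in \(S\).*

**Proof.** Put \(g_n(0)=0\), and assume (b). By (2) and the inequality \(\omega(ct)\le c\,\omega(t)\) for \(c\ge1\), the functions \(\psi_n(x)=g_n(\hat x)\) satisfy H4. If \((u_n)\) is slow and \(\|u_n\|\) has a positive limit, then by (2) \((\hat u_n)\) is a slow path in \(S\), after finitely many terms are changed. So H5 holds, and Theorem 5 gives (a).

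Now let \((v_n)\) be a slow path in \(S\), with speeds \(w_n\), such that \(\sum a_ng_n(v_n)<\infty\). Let \(Q_n\) be a plane rotation taking \(v_n\) to \(v_{n+1}\), with \(\|Q_n-I\|=a_nw_n\). Put
\[
c_n(x)=g_n(\hat x)\ \text{ if }p=1,\qquad c_n(x)=g_n(\hat x)+w_n^q\ \text{ if }p>1.
\]
These functions are uniformly bounded, so \(a_nc_n\le1/2\) from some index \(n^*\) on. For \(n\ge n^*\) define \(M_n\) by
\[
x-a_nM_n(x)=(1-a_nc_n(x))\,Q_nx .
\]
For \(n<n^*\) put \(M_n(x)=\kappa_nx\), where \(\kappa_n\in\{1,2\}\) and \(a_n\kappa_n\ne1\). Take \(A_nY_n=a_nM_n(X_n)\), so that there is no noise.

For \(n\ge n^*\),
\[
\langle x,M_n(x)\rangle\ge c_n(x)\|x\|^2,\qquad\|M_n(x)\|\le(w_n+c_n(x))\|x\|.
\]
The factor \(w_n+c_n\) is bounded. When \(p>1\), it is also at most a constant times \(c_n^{1/q}\). These bounds and \(V_n=a_n^2\|M_n(X_n)\|^2\) give H1–H3 and the required lower bound on \(\varphi_n\).

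Choose \(X_1\) so that \(X_{n^*}=v_{n^*}\). Then
\[
X_n=v_n\prod_{n^*\le j<n}\big(1-a_jc_j(v_j)\big).
\]
The product has a positive limit because \(\sum a_jc_j(v_j)<\infty\). So (a) fails. ∎

**Theorem 9.** *Let \(\omega(t)=t\) and \(k=2\).*

*(i) Let Robbins–Monro steps, windows and numbers \(0\le\lambda_l\le s_l\) be given. If H6b fails, some process satisfies H1–H4 and H6a and does not converge.*

*(ii) If \((N_l)\) is nondecreasing and \(\sum N_l^{-1/(2p-1)}<\infty\), some process with nonincreasing steps satisfies H1–H3 and H7a, b and does not converge.*

**Proof.** (i) Put \(\tau_l=(\lambda_l/s_l)^{1/p}/s_l\). We first choose a set \(J\) of indices.

If \(p=1\), take \(C\) with \(\sum(\lambda_l-Cs_l^2)^+<\infty\), and let \(J=\{l:\lambda_l\le2Cs_l^2\}\). Then \(\tau_l\le2C\) on \(J\).

If \(p>1\), note that \(s_l\tau_l^q=(\lambda_l/s_l^2)^{q-1}\), and let \(J=\{l:s_l\tau_l^q\le\lambda_l\}\). Then \(\tau_l\le1\) on \(J\) and \(\sum_Js_l\tau_l^q<\infty\).

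In both cases \(\sum_{l\notin J}\lambda_l<\infty\). For \(j\in I_l\) put
\[
(t_j,\mu_j)=\big(\tau_l,(a_j\tau_l)^p\big)\ \text{ if }l\in J,\qquad(t_j,\mu_j)=(0,\lambda_l/s_l)\ \text{ if }l\notin J.
\]
Identify \(\mathbb R^2\) with \(\mathbb C\). Set \(\alpha_1=0\), \(\alpha_{j+1}=\alpha_j+a_jt_j\), \(v_j=e^{i\alpha_j}\), and
\[
g_j(e^{i\alpha})=\min\{1,|\sin(\alpha-\alpha_j)|^p+\mu_j\}.
\]
The functions \(g_j^{1/p}\) are 1-Lipschitz and the path \((v_j)\) is slow. Also \(\sum a_jg_j(v_j)\le\sum a_j\mu_j<\infty\), since \(\sum a_j^{1+p}<\infty\). The proof of Theorem 8 supplies a process that does not converge and satisfies H1–H4 with \(\psi_j(x)=g_j(\hat x)\).

It remains to check H6a. This is clear for \(l\notin J\). For \(l\in J\), \(j\in I_l\) and \(0\le t\le a_j\), we have \(|\sin(\alpha-\alpha_j-\tau_lt)|^p\le2g_j(e^{i\alpha})\). On any interval of length \(h\le1\), \(|\sin|\ge h/8\) on at least half of the interval. As \(\tau_ls_l\le1\),
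\[
2\sum_{j\in I_l}a_jg_j(e^{i\alpha})\ge\int_0^{s_l}|\sin(\alpha-\alpha_{n_l}-\tau_lt)|^p\,dt\ge\frac{s_l(\tau_ls_l)^p}{128}=\frac{\lambda_l}{128}.
\]

(ii) Take \(a_j=N_l^{-p/(2p-1)}\) for \(j\in I_l\), and \(\lambda_l=s_l\). Then \(s_l\ge1\) and \(\sum a_j^2=\sum N_l^{-1/(2p-1)}<\infty\). For \(p=1\) we have \(s_l=1\), and for \(p>1\) we have \(s_l^{1-q}=N_l^{-1/(2p-1)}\). So H6b fails and the construction in (i) applies. The steps are constant on each window, so \(\chi_j(x)=\|x\|^2g_j(\hat x)\) satisfies H7b. It satisfies H7a because \(\chi_j\le\varphi_j\) and the \(\chi_j\) are uniformly Lipschitz on bounded sets. ∎

The last result of this section determines when the noise can defeat the condition on slow paths.

**Theorem 10.** *Let \(p=1\), let \(\omega\) be a modulus, and let \((a_n)\) be nonincreasing Robbins–Monro steps. Consider all processes, with any \(K\) and \(F_n\), that satisfy H1, H2, H5 with \(\psi_n=\varphi_n\), and, for some constant \(L\),*
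\[
|\varphi_n(x)-\varphi_n(y)|\le L\omega(\|x-y\|)\ \text{ on }K,\qquad E[\|\xi_n\|^2\mid T_n]\le La_n^2 .
\]
*They all converge a.s. if and only if \(\sum a_n\omega(a_n)<\infty\).*

**Proof.** If the series converges, H3 follows from \(t\omega(t)\le\omega(a_n)(t+t^2/a_n)\). H4 is clear, so Theorem 5 applies.

Suppose the series diverges. Take \(K=[-1,1]\times\mathbb R\), \(B_n=\{0\}\times\mathbb R\), and
\[
F_n(x,y)=x^2,\qquad M_n(x,y)=(g_n(y)x,\,0),
\]
so that \(\varphi_n=2x^2g_n(y)\). The noise will act on \(y\) only.

*Choice of blocks.* For an integer \(\nu\ge1\) put \(r=\nu^3\). Call \(\{n,\dots,n+2r\}\) a \(\nu\)-block if \(a_n\le2\underline a\), where \(\underline a=a_{n+2r}\). Cut any tail of the integers into consecutive intervals of \(2r+1\) terms. The step is at least halved across each interval that is not a block, so these intervals contribute a finite amount to \(\sum a_n\omega(a_n)\). Hence the sum of \(\underline a\,\omega(\underline a)\) over the blocks diverges.

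For \(\nu=1,2,\dots\) in turn, we can therefore select finitely many \(\nu\)-blocks over which this sum lies in \([1,2]\). We take all selected blocks disjoint, and in the range where \(a_n\omega(a_n)\le1/2\).

*Definition of \(g_j\).* On a selected block put \(h=\nu\underline a\), \(Z^0=2h\mathbb Z\) and \(Z^1=h+2h\mathbb Z\). For \(n+r\le j\le n+2r\) let
\[
g_j(y)=\omega\big(\min\{\underline a,d(y,Z_j)\}\big),
\]
where \(Z_{n+r}=Z^0\), \(Z_{n+2r}=Z^1\), and \(Z_j=h\mathbb Z\) in between. For all other \(j\) let \(g_j=0\). The \(g_j\) are uniformly bounded and have modulus \(\omega\). Since \(|x|\le1\), the \(\varphi_j\) have the required modulus and H2 holds.

*Verification of H5.* Consider a path \((x_j,y_j)\) with speeds at most \(C\), and a selected block with \(\nu>2C+2\). Suppose \(d(y_j,Z_j)<\underline a\) for all \(n+r\le j\le n+2r\). The increments of \(y_j\) are at most \(2C\underline a<h-2\underline a\), so the nearest point of \(h\mathbb Z\) never changes. That point would belong to both \(Z^0\) and \(Z^1\), which is impossible.

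The block therefore contributes at least \(\underline a\,\omega(\underline a)\) to \(\sum a_jg_j(y_j)\). Each large \(\nu\) contributes at least 1, and H5 follows.

*Choice of the noise.* Start the process at \((1,0)\). On a selected block, the target is \(Z^0\) for \(n\le j<n+r\) and \(Z^1\) for \(n+r\le j<n+2r\). If \(y_j\) is outside the target, then with conditional probability \(\nu^{-2}\) it jumps to one of the two adjacent target points, with weights that make the jump centred. In all other cases it stays where it is. The conditional variance is at most \(\nu^{-2}h^2\le a_j^2\). Also \(V_j=a_j^2g_j(y_j)^2x_j^2\), so H1 holds.

The probability that one of the two targets is not reached in time is at most \(2(1-\nu^{-2})^r\le2e^{-\nu}\). If both are reached, \(g_j(y_j)=0\) throughout the block. In any case, the block contributes at most \(2(r+1)\underline a\,\omega(\underline a)\) to \(\sum a_jg_j(y_j)\). Hence
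\[
E\sum_ja_jg_j(y_j)\le8\sum_\nu(\nu^3+1)e^{-\nu}<\infty .
\]
Since \(a_jg_j\le1/2\), the coordinate \(x_n=\prod_{j<n}(1-a_jg_j(y_j))\) has a positive limit a.s. ∎

For \(a_n=n^{-\gamma}\), \(1/2<\gamma\le1\), and dissipation that is Hölder of order \(\beta\in(0,1]\), the condition is \(\gamma(1+\beta)>1\).

## 5. Application to quantile regression under convex constraints

Let \(Z_n=b_n'\theta+R_n\) be observed, where \(\theta\in K\), \(b_n\) is \(T_n\)-measurable and \(\|b_n\|\le1\). The error \(R_n\) is independent of \(T_n\), with distribution function \(H(t)=P(R_n<t)\), which may be discontinuous. Let \(0<\alpha<1\), and suppose \(t(H(t)-\alpha)>0\) for \(t\ne0\). With Robbins–Monro steps, define
\[
X_{n+1}=\Pi\big(X_n-a_nb_n(\mathbf 1_{\{Z_n<b_n'X_n\}}-\alpha)\big).
\]
Writing \(\lambda_{\min}\) for the least eigenvalue, suppose:

(H9) \(\liminf_l\lambda_{\min}\big(N_l^{-1}\sum_{j\in I_l}b_jb_j'\big)>0\) a.s.

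**Theorem 11.** *Under H9 and H8 with \(p=1\), \(X_n\to\theta\) a.s.*

**Proof.** Take \(F_n(x)=\|x-\theta\|^2\) and \(\omega(t)=t\), and write \(t_n(x)=b_n'(x-\theta)\). Then \(\varphi_n=2t_n(H(t_n)-\alpha)\), \(\|M_n\|\le1\) and \(V_n\le a_n^2\). So H1–H3 hold.

The function \(f(t)=\int_0^t(H(s)-\alpha)\,ds\) is convex, 1-Lipschitz, positive for \(t\ne0\), and at most \(t(H(t)-\alpha)\). Thus \(\chi_n=2f(t_n)\) satisfies H7a.

If the eigenvalue in H9 is at least \(\lambda\), then \(t_j(x)^2\ge\lambda\|x-\theta\|^2/2\) for a proportion at least \(\lambda/2\) of the indices \(j\in I_l\). This gives H7b, and Theorem 7(ii) applies. ∎

## 6. Application to linear and generalized linear regression under convex constraints

Keep \(\theta\), \(b_n\) and \(a_n\) as in Section 5, and let \(Z_n=f(b_n'\theta)+R_n\). Here \(f\) is known and has a continuous, positive, bounded derivative. This includes the linear and logistic models. Suppose \(E[R_n\mid T_n]=0\) and \(\sum a_n^2E[R_n^2\mid T_n]<\infty\) a.s. Define
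\[
X_{n+1}=\Pi\big(X_n-a_nb_n(f(b_n'X_n)-Z_n)\big).
\]

**Theorem 12.** *Each of the following conditions, holding a.s., implies \(X_n\to\theta\) a.s.*

*(i) \(\sum_l\lambda_{\min}\big(\sum_{j\in I_l}a_jb_jb_j'\big)/(1+s_l^2)=\infty\).*

*(ii) \(\inf_l\lambda_{\min}\big(\sum_{j\in I_l}b_jb_j'\big)>0\) and \(\sum m_l=\infty\).*

*(iii) H9, and H8 with \(p=2\).*

**Proof.** Take \(F_n\), \(\omega\) and \(t_n\) as before, \(p=2\), and \(C=\sup f'\). Then
\[
\varphi_n(x)=2t_n(x)\big(f(b_n'x)-f(b_n'\theta)\big),\qquad\|M_n\|^2\le C\varphi_n/2,
\]
\[
V_n\le a_n^2\big(C^2F_n(X_n)+E[R_n^2\mid T_n]\big).
\]
On bounded sets the \(\varphi_n\) are uniformly bounded, uniformly Lipschitz, and at least a positive constant times \(t_n^2\). So H1–H3 hold, H4 holds with \(\psi_n=t_n^2\), and H7a holds with \(\chi_n=\varphi_n\). Theorem 6 gives (i), and Theorem 7(ii) gives (iii).

Under (ii),
\[
\sum_{l:s_l>1}m_l\le\sum_lm_ls_l\le\sum_ja_j^2<\infty .
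\]
Hence \(\sum_{l:s_l\le1}m_l=\infty\). The eigenvalue in (i) is at least a positive constant times \(m_l\), so (i) holds. ∎

Take \(f(t)=t\) and divide each observation by \(\|b_n\|\). Part (ii) then shows that [2, Theorem 7] remains true with no restriction on the lengths of the windows.
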